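# A short proof for the pattern-matrix learning algorithm in regularly communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note deals with finite Markov decision processes whose transition law is unknown but regularly communicating. Iki, Horiguchi, Yasuda and Kurano showed that their pattern-matrix learning algorithm becomes average-optimal in the limit as its discount factor tends to one. Their assumption is that the exploration sequence satisfies $b_n\to0$ and $\sum b_n^N=\infty$, where $N$ is the number of states.

We give a short, self-contained proof under the same assumptions, using neither perturbation theory nor the average-reward optimality equation. The proof covers every initial state. It also shows that the policy is exactly optimal once the discount factor exceeds a threshold depending on the model. An example shows that this dependence is unavoidable.

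**Keywords:** adaptive Markov decision processes, pattern-matrix learning, average optimality, maximum principle.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [7] introduced a learning algorithm of reward-penalty type (cf. [8]) for Markov decision processes (MDPs) with one communicating class and an absolutely transient class. Their Theorem 3.1 states that the resulting policies are nearly average-optimal. Its proof shows, by a sequence of stopping times, that the communicating class is discovered. It then appeals to their earlier paper [6], which, as described in [7], uses perturbation theory and the vanishing discount limit theorem.

In this note we prove the theorem directly. For a fixed discount factor, we show that the probability of taking a discount-optimal action tends to one. A telescoping sum bounds the loss of any such policy by the oscillation of the normalized discounted value, and a maximum principle shows that this oscillation vanishes. The average reward of an estimated model is never considered, so no perturbation theory is needed. Beyond elementary analysis and probability, we use only Banach's fixed point theorem and the strong law for i.i.d. variables.

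The ingredients have precedents. The closest to our telescoping step are Wei et al. [12, Section 4.1] and Chen, Lu and Zhang [3, Section 5.2], who treat other algorithms. Both control the oscillation through a solution of the average-reward optimality equation. We replace that existence theorem by a closed-set argument of the kind familiar for communicating MDPs (cf. [1, 10]). Measuring an adaptive policy by its defect in an optimality equation goes back to Mandl [9]. For value iteration with converging estimates, see [4, 5], and for exploration that becomes greedy in the limit, see [11]. The path estimate in Lemma 2.3 is that of [7, Lemma 2.2], and the finiteness argument in Corollary 3.1 follows an idea of Blackwell [2]. No result of these papers is assumed.

We now fix the model. The state space is $S=\{1,\dots,N\}$, the action sets $A(i)$ are finite and nonempty, the reward is $r(i,a)$, and the transition law is $q=(q_{ij}(a))$. The state and action at time $t$ are $X_t$ and $\Delta_t$. Policies $\pi$ may be randomized and history dependent. Put

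$$
\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1{T+1}E_\pi\Big(\sum_{t=0}^T r(X_t,\Delta_t)\,\Big|\,X_0=i,q\Big),\qquad
\psi(i,q)=\sup_\pi\psi(i,q|\pi).
$$

The law $q$ is *regularly communicating* if there is a nonempty set $C=\bar E(q)\subsetneq S$ with the following properties.

- **(a)** No action leads out of $C$ with positive probability.
- **(b)** Any state of $C$ can be reached from any other by at most $N-1$ transitions, each having positive probability under some action.
- **(c)** Under every policy and from every initial state, the process reaches $C$ almost surely.

Let $\mathbb Q^*(i_0)$ be the set of such laws with $i_0\in C$. Following [7], we call $\{\pi^n\}$ an *asymptotic sequence of adaptive policies with nearly average-optimal properties* for $\mathbb Q^*(i_0)$ if

$$
\lim_{n\to\infty}\psi(i,q|\pi^n)=\psi(i,q)\qquad\text{for all }q\in\mathbb Q^*(i_0). \tag{1.1}
$$

In [7] the initial state $i$ ranges over a subset of $S$. We prove (1.1) for all $i\in S$.

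For $\tau\in(0,1)$, let $v_\tau$ be the solution of

$$
v_\tau(i)=\max_{a\in A(i)}w_\tau(i,a),\qquad
w_\tau(i,a):=r(i,a)+(1-\tau)\sum_{j\in S}q_{ij}(a)v_\tau(j). \tag{1.2}
$$

It exists and is unique, because (1.2) is the fixed point equation of a $(1-\tau)$-contraction in the maximum norm. Taking norms gives $\|\tau v_\tau\|\le\|r\|$. Define

$$
K_\tau=\{(i,a): w_\tau(i,a)=v_\tau(i)\},\qquad
\varepsilon(\tau)=\max_{i\in S}\tau v_\tau(i)-\min_{i\in S}\tau v_\tau(i).
$$

Section 2 contains three lemmas that do not involve the algorithm. The theorem is proved in Section 3, and an example is worked out in Section 4.

## 2 Preliminary lemmas

We begin with the maximum principle.

**Lemma 2.1.** *If $q$ is regularly communicating, then $\varepsilon(\tau)\to0$ as $\tau\to0$.*

*Proof.* Since $\tau v_\tau$ is bounded, it suffices to show that each of its limit points $g$ as $\tau\to0$ is constant. Multiplying (1.2) by $\tau$ and passing to the limit gives

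$$
g(i)=\max_{a\in A(i)}\sum_{j\in S} q_{ij}(a)g(j)\qquad(i\in S). \tag{2.1}
$$

By (2.1), no action leads out of the set where $g$ is smallest. This set therefore meets $C$ by (c), and contains $C$ by (b). A stationary policy attaining the maxima in (2.1) never leaves the set where $g$ is largest, so that set also meets $C$ by (c). Hence $\max g=\min g$. ∎

The next lemma passes from the discounted equation to the average reward.

**Lemma 2.2.** *Let $i\in S$ and $\tau\in(0,1)$. If $P_\pi((X_t,\Delta_t)\in K_\tau\mid X_0=i,q)\to1$ as $t\to\infty$, then*

$$
0\le\psi(i,q)-\psi(i,q|\pi)\le\varepsilon(\tau).
$$

*Proof.* The function $d(j,a)=v_\tau(j)-w_\tau(j,a)$ is bounded and nonnegative, and it vanishes on $K_\tau$. Under any policy, the definition of $w_\tau$ gives

$$
E\,r(X_t,\Delta_t)=E\,\tau v_\tau(X_{t+1})-E\,d(X_t,\Delta_t)+E\big[v_\tau(X_t)-v_\tau(X_{t+1})\big].
$$

Average over $0\le t\le T$. The last term telescopes and contributes $O(1/T)$. Since $d\ge0$, every policy has average reward at most $\max\tau v_\tau$, so $\psi(i,q)\le\max\tau v_\tau$. Under $\pi$ we have $E\,d(X_t,\Delta_t)\to0$, so $\psi(i,q|\pi)\ge\min\tau v_\tau$. ∎

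The last lemma shows that slowly decreasing exploration identifies $q$ on $C$.

**Lemma 2.3.** *Let $q$ be regularly communicating. Suppose that at time $t$, whatever the history, a policy gives each available action probability at least $c_t$, where $c_t>0$ is nonincreasing and $\sum c_t^N=\infty$. Then, for any initial state, any $i\in C$ and any $a\in A(i)$, almost surely*

1. *the pair $(i,a)$ occurs infinitely often;*
2. *for each $j$, the fraction of its occurrences that are followed by state $j$ tends to $q_{ij}(a)$.*

*Proof.* Let $\delta$ be the least positive entry of $q$. Let $B_k$ be the event that $(X_t,\Delta_t)=(i,a)$ for some $t$ with $kN\le t<(k+1)N$. Given any history ending with $X_{kN}\in C$, the process may follow a path from (b) to $i$ and then take action $a$. Thus $B_k$ has conditional probability at least

$$
p_k=(\delta c_{(k+1)N})^N.
$$

Since $c_t$ is nonincreasing, $\sum p_k=\infty$. By (a) and successive conditioning, for every $l$,

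$$
P(X_{lN}\in C\text{ and no }B_k\text{ with }k\ge l\text{ occurs})\le\prod_{k\ge l}(1-p_k)=0.
$$

By (a) and (c), almost surely $X_{lN}\in C$ for all large $l$. This proves assertion 1.

Let $t_1<t_2<\cdots$ be the times at which $(i,a)$ occurs. The event $\{t_k=t\}$ is determined by $(X_0,\Delta_0,\dots,X_t,\Delta_t)$. On this event, the conditional law of $X_{t+1}$ given that history is $q_{i\cdot}(a)$. Hence $X_{t_1+1},X_{t_2+1},\dots$ are i.i.d. with this law, and the strong law gives assertion 2. ∎

## 3 The pattern-matrix learning algorithm

Let $1=b_0>b_1>\cdots>0$, and let $\phi:[0,1]\to[0,1]$ be strictly increasing with $\phi(b_n)=b_{n+1}$ for all $n$. For $\tau\in(0,1)$, the algorithm of [7] generates a policy $\tilde\pi^\tau=(\tilde\pi_0,\tilde\pi_1,\dots)$ as follows.

**PMLA$(i_0,\{b_n\},\tau)$:**

1. Start with $n=0$, $E_0=\{i_0\}$ and $\tilde v_0=0$, and let each $\tilde\pi_0(\cdot|i)$ be uniform on $A(i)$.

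2. Draw $\Delta_n$ from $\tilde\pi_n(\cdot|X_n)$, observe $X_{n+1}$, and put $E_{n+1}=E_n\cup\{X_{n+1}\}$.

3. For $i,j\in E_{n+1}$ and $a\in A(i)$, let $q^{n+1}_{ij}(a)$ be the fraction of the times $t\le n$ with $(X_t,\Delta_t)=(i,a)$ at which $X_{t+1}=j$. If $(i,a)$ has not yet occurred, use any distribution on $E_{n+1}$.

4. For $i\in E_{n+1}$, put
$$
\tilde w_{n+1}(i,a)=r(i,a)+(1-\tau)\sum_{j\in E_{n+1}}q^{n+1}_{ij}(a)\tilde v_n(j),\qquad
\tilde v_{n+1}(i)=\max_{a\in A(i)}\tilde w_{n+1}(i,a). \tag{3.1}
$$
Select a maximizer $\tilde a_{n+1}(i)$, and put
$$
\tilde\pi_{n+1}(a|i)=\phi(\tilde\pi_n(a|i))\qquad(a\ne\tilde a_{n+1}(i)). \tag{3.2}
$$
Give the remaining probability to $\tilde a_{n+1}(i)$.

5. Keep the values and action probabilities outside $E_{n+1}$ unchanged, increase $n$ by one, and go to step 2.

Ties and default distributions may be settled by any rule depending on the history. In [7] the process starts at $i_0$, whereas we allow any $X_0$. The starting data at a newly discovered state are left implicit in [7], and step 1 supplies them. The proof below is unchanged for any other $E_0$, any $\tilde v_0$ and any strictly positive $\tilde\pi_0$.

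The assumption on $\{b_n\}$ is that of [7].

**Condition (∗).** $\quad b_n\to0$ and $\sum_{n=0}^\infty b_n^N=\infty$.

**Theorem 3.1.** *Assume Condition (∗). For all $q\in\mathbb Q^*(i_0)$, $i\in S$ and $\tau\in(0,1)$,*

$$
0\le\psi(i,q)-\psi(i,q|\tilde\pi^\tau)\le\varepsilon(\tau),
$$

*and $\varepsilon(\tau)\to0$ as $\tau\to0$. In particular, whenever $\tau_n\to0$, the policies $\tilde\pi^{\tau_n}$ satisfy (1.1) for every initial state.*

*Proof.* Fix $q$, $\tau$ and the initial state. By Lemmas 2.1 and 2.2, it suffices to prove

$$
P_{\tilde\pi^\tau}\big((X_n,\Delta_n)\notin K_\tau\big)\to0\qquad(n\to\infty). \tag{3.3}
$$

*The algorithm explores.* Each $x\in(0,1]$ lies in some interval $(b_{k+1},b_k]$, so $0<\phi(x)\le b_{k+1}<x$. Thus (3.2) lowers the probabilities of the unselected actions, and the selected action loses no probability. In particular, each $\tilde\pi_n(\cdot|i)$ is a strictly positive distribution, and

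$$
\tilde\pi_{n+1}(a|i)\ge\phi(\tilde\pi_n(a|i))\qquad(i\in S,\ a\in A(i)).
$$

Choose $m$ with $b_m\le\min_{i,a}\tilde\pi_0(a|i)$. By induction, $\tilde\pi_n(a|i)\ge b_{n+m}$. Hence Lemma 2.3 applies with $c_n=b_{n+m}$.

*The values converge.* By Lemma 2.3, (a) and (c), almost every path has the following properties. For all large $n$, we have $X_n\in C\subset E_n$, and the rows $q^n_{i\cdot}(a)$ with $i\in C$ are concentrated on $C$. Moreover, these rows converge to $q_{i\cdot}(a)$. Fix such a path, and for large $n$ put

$$
e_n=\max_{i\in C,\ a\in A(i)}|\tilde w_n(i,a)-w_\tau(i,a)|.
$$

Then $|\tilde v_n-v_\tau|\le e_n$ on $C$. Subtracting (1.2) from (3.1) gives

$$
e_{n+1}\le(1-\tau)e_n+\|v_\tau\|\max_{i\in C,\ a\in A(i)}\sum_{j\in C}|q^{n+1}_{ij}(a)-q_{ij}(a)|=(1-\tau)e_n+o(1).
$$

Since $\tau>0$ is fixed, it follows that $e_n\to0$.

*Actions outside $K_\tau$ fade out.* Let $i\in C$ and $(i,a)\notin K_\tau$. Since $e_n\to0$, there is an $n_0$, depending on the path, such that $a\ne\tilde a_n(i)$ for all $n>n_0$. Iterating (3.2) from $\tilde\pi_{n_0}(a|i)\le1=b_0$ gives $\tilde\pi_{n_0+k}(a|i)\le b_k\to0$. As $X_n\in C$ eventually,

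$$
\sum_{a:\,(X_n,a)\notin K_\tau}\tilde\pi_n(a|X_n)\to0\quad\text{almost surely}.
$$

This sum lies in $[0,1]$, and its expectation is the probability in (3.3). Bounded convergence proves (3.3). ∎

Since $K_\tau$ takes only finitely many values, the limit in the theorem is eventually attained.

**Corollary 3.1.** *Assume Condition (∗), and let $q\in\mathbb Q^*(i_0)$. There is a $\tau_0>0$, depending only on $q$ and $r$, such that $\psi(i,q|\tilde\pi^\tau)=\psi(i,q)$ for all $i\in S$ and $0<\tau<\tau_0$.*

*Proof.* Partition $(0,1)$ into finitely many classes according to the value of $K_\tau$. Let $\tau_0$ be the least positive number among the infima of these classes, or $1$ if there is none. If $\tau<\tau_0$, the class of $\tau$ has infimum $0$, so $K_\sigma=K_\tau$ for arbitrarily small $\sigma$. By (3.3), Lemma 2.2 applies to the policy $\tilde\pi^\tau$ with each such $\sigma$, and gives

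$$
0\le\psi(i,q)-\psi(i,q|\tilde\pi^\tau)\le\varepsilon(\sigma).
$$

Let $\sigma\to0$ and use Lemma 2.1. ∎

## 4 A numerical example

The following example shows that $\tau_0$ cannot be chosen independently of $q$. Assume Condition (∗), and let $S=\{1,2,3\}$, $X_0=i_0=1$ and $0<p<1$. The data are given in Table 4.1, and $C=\{1,2\}$.

**Table 4.1: Data of the example**

| $i$ | $a$ | $q_{i1}(a)$ | $q_{i2}(a)$ | $q_{i3}(a)$ | $r(i,a)$ |
|---|---|---|---|---|---|
| 1 | 1 | $1$ | $0$ | $0$ | $1$ |
| 1 | 2 | $1-p$ | $p$ | $0$ | $0$ |
| 2 | 1 | $p$ | $1-p$ | $0$ | $4$ |
| 3 | 1 | $1$ | $0$ | $0$ | $0$ |

Let $u$ solve the linear equations obtained from (1.2) by using action 1 everywhere. Then $u(1)=1/\tau$ and $u(2)-u(1)=3/(\tau+(1-\tau)p)$. Evaluated with $u$, the advantage of action 1 over action 2 at state 1 is

$$
1-(1-\tau)p\,\big(u(2)-u(1)\big)=\frac{\tau-2(1-\tau)p}{\tau+(1-\tau)p}.
$$

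Put $\tau^*=2p/(1+2p)$. If $\tau>\tau^*$, then $u=v_\tau$ and $(1,2)\notin K_\tau$. If $\tau<\tau^*$, then $u\ne v_\tau$, so $(1,1)\notin K_\tau$.

Under $\tilde\pi^\tau$, let $x_t=P(X_t=2)$ and $y_t=P(X_t=1,\Delta_t=2)$. Then $x_{t+1}=(1-p)x_t+py_t$, and the expected reward at time $t$ is $4x_t+(1-x_t-y_t)$. Now (3.3) gives two cases.

- If $\tau>\tau^*$, then $y_t\to0$. Hence $x_t\to0$ and $\psi(1,q|\tilde\pi^\tau)=1$.
- If $\tau<\tau^*$, then $1-x_t-y_t\to0$. Hence $x_t\to1/2$ and $\psi(1,q|\tilde\pi^\tau)=2$, which equals $\psi(1,q)$ by Theorem 3.1.

Since $\tau^*\to0$ as $p\to0$, no single $\tau$ makes $\tilde\pi^\tau$ optimal for all $q\in\mathbb Q^*(1)$.
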